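\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}

\title{A Factor-Two Myerson Lemma\\ for Auctions with Convex Perceived Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myerson's optimal auction rests on an identity: expected revenue equals expected virtual surplus. The identity is lost when a bidder experiences a payment $p$ as a convex cost $q(p)$. We recover it up to a factor of two. For every finitely supported value distribution and every publicly known increasing convex $q$, we define a virtual value that depends on the quantity allocated. For every monotone allocation rule, the best revenue obtainable without exceeding that rule lies between its expected virtual surplus and twice that amount. For quadratic $q$, no definition of virtual value achieves a smaller factor.

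This restores pointwise auction design for independent bidders. When $q(p)=p^d$, the virtual values have a closed form. Maximizing their ironed sum, and then solving one pricing problem per bidder, approximates the optimal dominant-strategy revenue within $d/(d-1)^{1-1/d}\le2$ under every downward-closed feasibility constraint. Over this class of constraints, the factor is optimal among virtual surplus maximizers with increasing differences. For arbitrary convex $q$, including public budgets, a resampled pointwise auction achieves a factor of $59$ under every convex downward-closed constraint.
\end{abstract}

\section{Introduction}

Myerson~\cite{Myerson} reduced revenue maximization to surplus maximization. Each bidder's value is replaced by a virtual value, computed from her own distribution, and the auctioneer maximizes virtual surplus at the reported profile. The virtual values do not depend on the other bidders or on the feasibility constraint, so one calculation serves every single-parameter environment.

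Greenwald, Oyakawa, and Syrgkanis~\cite{GOS16} asked how much of this method survives when utilities are $v_ix_i-q_i(p_i)$, with $q_i$ convex. They call $q_i(p_i)$ the \emph{perceived payment}. Dividing by $v_i$ turns the model into a procurement problem: $p_i$ is output, $q_i(p_i)/v_i$ is its cost, and $x_i$ is a subsidy. The feasibility constraint then limits the subsidies, through a single budget or through many overlapping ones.

They identified the obstacle. Myerson's identity now describes expected \emph{perceived} payments, and the auctioneer collects actual ones. They proposed two pointwise heuristics, based on values and on Myerson's virtual values, and asked for worst-case guarantees. Both heuristics can lose an unbounded factor (Example~\ref{ex:heuristics}). We show that the pointwise method is nevertheless sound, once the virtual values are chosen differently.

The definition is short. List a bidder's positive values as $t_1>\dots>t_K$, with probabilities $f_k$. Let $P_k(z)$ be the optimal revenue from this bidder alone, if only her top $k$ types may be served and none may receive more than $z$. The virtual value of type $t_k$ for quantity $z$ is
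\begin{equation}\label{eq:phi}
\varphi(t_k,z)=\frac{P_k(z)-P_{k-1}(z)}{f_k}.
\end{equation}

\paragraph{Summary of Results}
Throughout, values are independent and finitely supported, the functions $q_i$ are public, and allocations can be freely reduced. No regularity or symmetry is assumed. Following~\cite{GOS16}, we call the dominant-strategy problem \emph{robust}. Put
\[
\kappa_d=\frac{d}{(d-1)^{1-1/d}}\quad(d>1),\qquad \kappa_1=1 .
\]
Since $\ln\kappa_d$ is the binary entropy of $1/d$, we have $\kappa_d\le2$, with equality at $d=2$.

Our main result is an approximate form of Myerson's identity (Theorem~\ref{thm:main}). Let $x(\cdot)$ be a monotone allocation rule for one bidder, and let $R(x)$ be the best revenue from a truthful mechanism that gives each type $v$ at most $x(v)$. Then
\[
\E\,\varphi(v,x(v))\;\le\;R(x)\;\le\;2\,\E\,\varphi(v,x(v)).
\]
For $q(p)=p^d$ the factor $2$ becomes $\kappa_d$, so the linear case is an equality.

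We then build auctions. For power payments, an ironed pointwise auction is a $\kappa_d$-approximation to the optimal robust auction under every downward-closed constraint (Theorem~\ref{thm:power}). For one divisible good and quadratic payments, it offers shares in proportion to explicit weights, which is the form of solution sought in~\cite{GOS16}. For arbitrary convex payments, including hard budgets, we obtain a $59$-approximation under every convex downward-closed constraint (Theorem~\ref{thm:general}). Both auctions are exactly truthful. They reduce revenue maximization to surplus maximization, whose computational cost depends on the constraint.

Finally, $\kappa_d$ is the exact constant for each $d>1$ (Theorem~\ref{thm:tight}). No other virtual value tracks revenue more closely. No maximizer of virtual values with increasing differences has a better guarantee over all downward-closed constraints, if its virtual values do not depend on the constraint.

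\paragraph{Related Work}
In a sequel, Greenwald, Oyakawa, and Syrgkanis~\cite{GOS17} obtain constant factors for one good, i.i.d.\ values with a monotone hazard rate, and $q(p)=p^d$ with $d\ge2$. Zhang~\cite{Zhang} studies optimal Bayesian contests with convex costs and a fixed prize budget. Immorlica, Wu, and Lucier~\cite{IWL} characterize optimal procurement from one agent under an ex-post budget, which is the kind of problem that defines $P_k(z)$. Exact dominant-strategy solutions are known in special procurement settings with one budget; see Jarman and Meisner~\cite{JM} and Belloni \emph{et al.}~\cite{BLMS}.

The closest general theory is that of Alaei \emph{et al.}~\cite{AFHH}, who extend the marginal revenue approach of Bulow and Roberts~\cite{BR} to nonlinear agents. Equation~\eqref{eq:phi} is also a marginal revenue, but it is taken separately at each quantity, whereas their objective is linear in the allocation. Their mechanisms are in general only Bayesian incentive compatible, and their bound for general downward-closed constraints is logarithmic in the number of bidders. Feng, Hartline, and Li~\cite{FHL} obtain dominant strategies. Their loss is the product of an ex-ante relaxation gap and a gap between menus and linear prices. For one good, ex-ante methods already give constant factors~\cite{Alaei,AFHH}, and we do not claim to improve those constants. Under general constraints, no comparison with the Bayesian optimum or its relaxations can give a constant (Example~\ref{ex:bayes}).

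Chawla, Malec, and Malekian~\cite{CMM} give a $2$-approximation for public budgets under downward-closed constraints. In their benchmark a bidder who loses a lottery cannot be charged, which can reduce revenue by an unbounded factor. To our knowledge, no constant factor was known in the present model under general downward-closed constraints, even for quadratic payments.

We borrow ironing from Myerson~\cite{Myerson} and the idea of distribution-preserving resampling from Hartline and Lucier~\cite{HL}. The constant $\kappa_d$ and its extremal sequence correspond to those of the Hardy--Copson inequality for exponents below one~\cite{HLP}. The rounding in Lemma~\ref{lem:sparse} resembles the discretization of quasi-concave functions in interpolation theory~\cite{BK}.

\section{Our Model}

There are $n$ bidders. Bidder $i$ has a private value $v_i\ge0$, drawn independently from a finitely supported distribution $F_i$. Her utility for allocation $x_i$ and payment $p_i$ is
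\[
v_ix_i-q_i(p_i).
\]
Payments are real numbers in $[0,B_i]$, where $B_i\in(0,\infty]$ is a public budget. On this domain $q_i$ is continuous, convex, and strictly increasing, with $q_i(0)=0$. \textbf{Power payments} are the case $q_i(p)=p^{d_i}$ with $d_i\ge1$ and $B_i=\infty$.

Let $g_i(s)=\max\{p\le B_i:q_i(p)\le s\}$. This function is continuous, concave, and nondecreasing, with $g_i(0)=0$. Hence it is subadditive, and $g_i(\eta s)\ge\min\{1,\eta\}\,g_i(s)$ for $\eta\ge0$.

\subsection{Constraints}

The feasible allocations form a nonempty compact set $X\subseteq[0,1]^n$. We always assume that $X$ is \textbf{downward closed}: if $\xx\in X$ and $0\le\xx'\le\xx$, then $\xx'\in X$. One divisible good corresponds to $X=\{\xx\ge0:\sum_ix_i\le1\}$.

An auction maps each profile $\vv$ to an allocation $\xx(\vv)\in X$ and to payments. It is \textbf{incentive compatible} (IC) if a truthful report maximizes each bidder's utility for every report of the others. It is \textbf{individually rational} (IR) if a truthful report always gives nonnegative utility.

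\subsection{Revenue Maximization}

Let $\OPT$ be the largest expected total payment of an IC and IR auction. When $X$ is convex, randomization does not raise this benchmark. Indeed, we can replace a random allocation by its mean and a random payment $p_i$ by $g_i(\E\,q_i(p_i))\ge\E\,p_i$, which preserves all expected utilities.

The next example shows why we must analyze $\OPT$ directly. It uses a standard construction with disjoint groups (cf.~\cite{BIK}).

\begin{example}[Robust vs.\ Bayesian revenue]\label{ex:bayes}
Let $q_i(p)=p^2$. There are $m=k^k$ groups of $k$ bidders. Each value is $1$ with probability $1/k$, and $0$ otherwise. An allocation is feasible if the groups' largest coordinates sum to at most $1$. This constraint is convex. If group $j$ has $N_j$ bidders of value $1$, then IR and Cauchy--Schwarz give $\OPT\le\E(\sum_jN_j^2)^{1/2}\le\sqrt{2m}$.

Now require IC and IR only in expectation over the other bidders. Divide the supply equally among the groups with $N_j=k$. Such a group exists with probability more than $1/2$, so a bidder of value $1$ has interim allocation at least $k/(2m)$. She can be charged the square root of her interim allocation. The revenue is at least $\sqrt{km/2}\ge(\sqrt k/2)\,\OPT$. \qed
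\end{example}

\section{Payments under Allocation Caps}

Fix one bidder and drop her index. Her positive values are $t_1>\dots>t_K$, with probabilities $f_k>0$. Put $u_k=f_1+\dots+f_k$ and $u_0=0$. A type of value zero cannot be charged, so we give it nothing and omit it from the notation.

A \textbf{menu} is an IC and IR assignment of an allocation and a payment to each type. For $x\in[0,\infty)^K$, let $R(x)$ be the largest expected revenue of a menu that gives each type $t_k$ at most $x_k$. We call $x$ a vector of \textbf{caps}. It is \textbf{monotone} if $x_1\ge\dots\ge x_K$, and we set $x_{K+1}=0$.

It is useful to describe a menu by recording, for each increment of payment, the lowest type who pays it. Put $a_k(p)=q'(p)/t_k$, where $q'$ is the right derivative, and $a_0=0$. Then
\begin{equation}\label{eq:A}
a_k-a_{k-1}\text{ is positive and nondecreasing on }(0,B),\qquad 1\le k\le K.
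\end{equation}
A \textbf{schedule} is a measurable function $\tau:[0,B)\to\{0,\dots,K\}$ with bounded support. Its revenue and its \textbf{loads} are
\[
\rev(\tau)=\int u_{\tau(p)}\,dp,\qquad y_k(\tau)=\int_{\{\tau\ge k\}}a_{\tau(p)}(p)\,dp .
\]
The schedule \textbf{fits} $x$ if $y_k(\tau)\le x_k$ for all $k\ge1$. We do not require $\tau$ to be monotone, and this will let us cut and splice schedules.

\begin{lemma}\label{lem:schedule}
$R(x)$ is the largest revenue of a schedule that fits $x$, and a nonincreasing schedule attains it. The function $R$ is nondecreasing and concave, with $R(0)=0$. Moreover,
\begin{equation}\label{eq:layers}
R(x)=\max\Big\{\sum_kf_k\,g\Big(\sum_{j\ge k}t_j\mu_j\Big):\ \mu\ge0,\ \sum_{j\ge k}\mu_j\le x_k\text{ for all }k\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Nonincreasing schedules correspond to payment vectors $p_1\ge\dots\ge p_K\ge p_{K+1}=0$, where $p_k$ is the length of $\{\tau\ge k\}$. Under this correspondence,
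\[
\rev(\tau)=\sum_kf_kp_k,\qquad y_k(\tau)=\sum_{j\ge k}\frac{q(p_j)-q(p_{j+1})}{t_j}.
\]
In any menu, adding the two IC constraints between a pair of types shows that payments and allocations are monotone. IR for type $t_K$ and the adjacent downward IC constraints then show that type $t_k$ receives at least $y_k(\tau)$.

Conversely, the pairs $(y_k(\tau),p_k)$ form a menu. The utility of type $t_k$ for the $j$th pair is $t_k\int_0^{p_j}(a_{\tau(p)}(p)-a_k(p))\,dp$. The integrand is nonnegative below $p_k$ and nonpositive above it, which gives IC and IR.

For an arbitrary schedule,
\[
y_k(\tau)=\int_{\{\tau\ge k\}}a_k+\sum_{j>k}\int_{\{\tau\ge j\}}(a_j-a_{j-1}).
\]
Replace each set $\{\tau\ge j\}$ by the initial interval of the same measure. This preserves revenue, and by~\eqref{eq:A} it increases no load. The same formula shows that the loads of a nonincreasing schedule are convex in $(p_1,\dots,p_K)$. So $R$ is the value of a convex program with a compact feasible set, and it is concave in $x$.

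For~\eqref{eq:layers}, given payments, take $\mu_j=(q(p_j)-q(p_{j+1}))/t_j$. Given $\mu$, take $p_k=g(\sum_{j\ge k}t_j\mu_j)$, which satisfies $q(p_k)-q(p_{k+1})\le t_k\mu_k$.
\end{proof}

Returning to $n$ bidders, a \textbf{cap rule} is any map $\vv\mapsto\xx(\vv)\in X$.

\begin{lemma}\label{lem:caps}
Every cap rule yields an IC and IR auction whose allocations are at most the caps, and whose revenue is
\begin{equation}\label{eq:caprev}
\sum_i\E_{\vv_{-i}}R_i\big(x_i(\cdot,\vv_{-i})\big).
\end{equation}
Some cap rule $\xx^*$, with every $x_i^*(\cdot,\vv_{-i})$ monotone, attains $\OPT$.
\end{lemma}

\begin{proof}
Offer bidder $i$ an optimal menu for the caps $x_i(\cdot,\vv_{-i})$. This menu does not depend on her report, and the outcome is feasible because $X$ is downward closed. For the second claim, let $\xx^*$ be the allocation rule of an optimal auction.
\end{proof}

\section{Revenue vs.\ Virtual Surplus}

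Again fix one bidder. Let $\one_k$ be the vector with ones in its first $k$ coordinates and zeros elsewhere. Define
\[
P_k(z)=R(z\one_k),\qquad P_0=0,\qquad D_k=P_k-P_{k-1}.
\]
Each $P_k$ is concave and nondecreasing. It is also continuous, since $0\le P_k(z)\le g(t_1z)$. By Lemma~\ref{lem:schedule}, it does not change if the types below $t_k$ are deleted.

The \textbf{virtual value} is $\varphi(t_k,z)=D_k(z)/f_k$, with $\varphi(0,z)=0$. The expected \textbf{virtual surplus} of $x$ can be written in two ways:
\begin{equation}\label{eq:psi}
\Psi(x)=\sum_kD_k(x_k)=\sum_k\big[P_k(x_k)-P_k(x_{k+1})\big].
\end{equation}
For linear payments without a budget, $P_k(z)=z\max_{j\le k}u_jt_j$. If the distribution is also regular, $\varphi(t_k,z)$ is $z$ times the positive part of Myerson's virtual value.

\begin{theorem}\label{thm:main}
For every monotone $x$,
\[
\Psi(x)\le R(x)\le2\,\Psi(x).
\]
For power payments with exponent $d$, the factor $2$ can be replaced by $\kappa_d$.
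\end{theorem}

We prove the two inequalities in turn.

\subsection{The Lower Bound}

The key fact is that admitting a new lowest type is worth more when the higher types have larger caps. Write $x^{[k]}=(x_1,\dots,x_k,0,\dots,0)$.

\begin{lemma}\label{lem:cross}
If $x$ is monotone, then $R(x^{[k]})-R(x^{[k-1]})\ge D_k(x_k)$ for every $k$.
\end{lemma}

\begin{proof}
For $k=1$ this is an equality. Let $k\ge2$ and $z=x_k$. Take optimal nonincreasing schedules $\sigma$ for $x^{[k-1]}$ and $\tau$ for $z\one_k$. We may assume $\sigma\le k-1$ and $\tau\le k$. It suffices to find two schedules with the same total revenue, one fitting $x^{[k]}$ and one fitting $z\one_{k-1}$.

If $y_1(\sigma)\le z$, then $\tau$ and $\sigma$ themselves will do. Suppose that $y_1(\sigma)>z$. Put
\[
Y_\sigma(h)=\int_0^ha_{\sigma(p)}(p)\,dp,\qquad Y_\tau(h)=\int_0^ha_{\tau(p)}(p)\,dp .
\]
Let $h_0$ be the length of the initial interval on which $\tau=k$. Then $Y_\sigma(h_0)\le Y_\tau(h_0)$, whereas eventually $Y_\sigma>z\ge Y_\tau$. By continuity there is an $h\ge h_0$ with
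\[
Y_\sigma(h)=Y_\tau(h)\le z.
\]
Exchange the two schedules on $[0,h)$. That is, let $\sigma'$ equal $\tau$ below $h$ and $\sigma$ from $h$ on, and let $\tau'$ equal $\sigma$ below $h$ and $\tau$ from $h$ on. Total revenue is unchanged.

Since $h\ge h_0$, we have $\tau'\le k-1$. Also $y_1(\tau')=y_1(\tau)\le z$. So $\tau'$ fits $z\one_{k-1}$.

For $\sigma'$, which is at most $k$, fix $j\le k$. If $\sigma(p)\ge j$ for some $p\ge h$, then $\sigma\ge j$ on all of $[0,h)$, and
\[
y_j(\sigma')\le Y_\tau(h)+y_j(\sigma)-Y_\sigma(h)=y_j(\sigma)\le x_j.
\]
Otherwise $y_j(\sigma')\le Y_\tau(h)\le z\le x_j$. So $\sigma'$ fits $x^{[k]}$.
\end{proof}

Summing Lemma~\ref{lem:cross} over $k$ gives $R(x)\ge\Psi(x)$. The lemma has a second consequence.

\begin{corollary}\label{cor:mono}
Each $D_k$ is nondecreasing.
\end{corollary}

\begin{proof}
For $z'\ge z$, apply Lemma~\ref{lem:cross} with $x_1=\dots=x_{k-1}=z'$ and $x_k=z$. Since $R(x^{[k]})\le P_k(z')$, we get $D_k(z')\ge D_k(z)$.
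\end{proof}

\subsection{The Upper Bound}

We put prices on the loads. This splits revenue into the cost of the caps and a residual profit. The two forms of $\Psi$ in~\eqref{eq:psi} will bound one part each.

For $\lambda\ge0$, let
\[
H_k(p,\lambda)=\max_{0\le j\le k}\big(u_j-\lambda a_j(p)\big),\qquad G_k(\lambda)=\sup_{z\ge0}\big(P_k(z)-\lambda z\big).
\]
By Lemma~\ref{lem:schedule}, $G_k(\lambda)$ is the supremum of $\rev(\tau)-\lambda y_1(\tau)$ over schedules $\tau\le k$. Maximizing separately at each $p$ gives $G_k(\lambda)=\int_0^BH_k(p,\lambda)\,dp$. In particular, $0=G_0\le G_1\le\dots\le G_K$.

\begin{lemma}\label{lem:dual}
If $0=\lambda_0\le\lambda_1\le\dots\le\lambda_K$ and each $G_k(\lambda_k)$ is finite, then
\begin{equation}\label{eq:dual}
R(x)\le\sum_k\lambda_k(x_k-x_{k+1})+\sum_k\big[G_k(\lambda_k)-G_{k-1}(\lambda_k)\big].
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau$ fit $x$. First,
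\[
\int\lambda_{\tau(p)}a_{\tau(p)}(p)\,dp=\sum_k(\lambda_k-\lambda_{k-1})y_k(\tau)\le\sum_k(\lambda_k-\lambda_{k-1})x_k,
\]
and the right side is the first sum in~\eqref{eq:dual}. Second, $H_k(p,\lambda)$ is nondecreasing in $k$ and nonincreasing in $\lambda$. So for every $j$ and $p$,
\begin{align*}
u_j-\lambda_ja_j(p)\le H_j(p,\lambda_j)
&=\sum_{k=1}^j\big[H_k(p,\lambda_k)-H_{k-1}(p,\lambda_{k-1})\big]\\
&\le\sum_{k=1}^K\big[H_k(p,\lambda_k)-H_{k-1}(p,\lambda_k)\big].
\end{align*}
Take $j=\tau(p)$, integrate, and add the two bounds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Deleting types with cap zero changes neither side, so assume $x_K>0$. Let $\lambda_k=P_k'(x_k)$, the right derivative. Concavity and Corollary~\ref{cor:mono} give, for $k\ge2$,
\[
\lambda_{k-1}=P_{k-1}'(x_{k-1})\le P_{k-1}'(x_k)\le P_k'(x_k)=\lambda_k .
\]
Also $G_k(\lambda_k)=P_k(x_k)-\lambda_kx_k$ is finite. So Lemma~\ref{lem:dual} applies.

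By concavity, $\lambda_k(x_k-x_{k+1})\le P_k(x_k)-P_k(x_{k+1})$. Hence the first sum in~\eqref{eq:dual} is at most $\Psi(x)$. Since $G_{k-1}(\lambda_k)\ge P_{k-1}(x_k)-\lambda_kx_k$, we have $G_k(\lambda_k)-G_{k-1}(\lambda_k)\le D_k(x_k)$. Hence the second sum is at most $\Psi(x)$ too.

For power payments,~\eqref{eq:layers} gives $P_k(z)=P_k(1)z^{1/d}$. If $d=1$, then $G_k(\lambda_k)=0$ and the second sum vanishes. If $d>1$, then $G_k(\eta\lambda)=\eta^{-1/(d-1)}G_k(\lambda)$ for $\eta>0$. Using the prices $\eta\lambda_k$ in Lemma~\ref{lem:dual} gives
\[
R(x)\le\big(\eta+\eta^{-1/(d-1)}\big)\Psi(x).
\]
At $\eta=(d-1)^{-(d-1)/d}$ the coefficient is $\kappa_d$.
\end{proof}

\begin{remark}
Apart from the refinement for powers, the proof of Theorem~\ref{thm:main} uses only property~\eqref{eq:A} of the marginal costs. The factor-two bound therefore also holds for deterministic menus and utilities $x-Q_k(p)$, provided that $Q_0=0$ and each $Q_k-Q_{k-1}$ is continuous, convex, strictly increasing, and zero at zero. Take $a_k=Q_k'$.
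\end{remark}

\section{Robust Revenue Maximization}

\subsection{Pointwise Maximization}

A function $\xi(v,z)$ has \textbf{increasing differences} if $\xi(v',z)-\xi(v,z)$ is nondecreasing in $z$ whenever $v'>v$. Given functions $\xi_i$ that are continuous in $z$, their \textbf{pointwise rule} selects the lexicographically largest maximizer of $\sum_i\xi_i(v_i,x_i)$ over $\xx\in X$. The following fact is standard.

\begin{lemma}\label{lem:pointwise}
If every $\xi_i$ has increasing differences, then under the pointwise rule every $x_i(\cdot,\vv_{-i})$ is monotone.
\end{lemma}

\begin{proof}
Suppose that raising $v_i$ changes the selection from $\xx$ to $\xx'$, with $x_i'<x_i$. By increasing differences, the advantage of $\xx$ over $\xx'$ does not fall. It was nonnegative before and is nonpositive after, so it is zero in both cases. Both points are then maximizers at both profiles, which contradicts the tie-breaking rule.
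\end{proof}

Suppose that the $\varphi_i$ have increasing differences, which is the analog of regularity. Use their pointwise rule as a cap rule. By Lemma~\ref{lem:caps} and Theorem~\ref{thm:main}, its revenue is at least
\begin{equation}\label{eq:chain}
\E\max_{\xx\in X}\sum_i\varphi_i(v_i,x_i)\ \ge\ \E\sum_i\varphi_i(v_i,x_i^*(\vv))\ \ge\ \OPT/2 .
\end{equation}
The rest of this section removes the regularity assumption.

\subsection{A Closed-Form Solution for Power Payments}

For power payments, $P_k(z)=W_kz^{1/d}$, where $W_k=P_k(1)$. Let $\overline W$ be the least concave majorant of the points $(u_k,W_k)$, $0\le k\le K$. Let $w(t_k)$ be its slope on $(u_{k-1},u_k)$, and let $w(0)=0$. Since $W_k$ is nondecreasing in $k$, the weight $w(v)$ is nonnegative. It is nondecreasing in $v$ by concavity.

\begin{algorithm}[h]
\caption{Virtual Surplus Maximizer for Power Payments}\label{alg:power}
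\begin{algorithmic}[1]
\State For each bidder, calculate $w_i$ from $F_i$ and $d_i$.
\State Let $\xx(\cdot)$ be the pointwise rule for the objective $\sum_iw_i(v_i)\,x_i^{1/d_i}$.
\State Given reports $\vv$, calculate the caps $x_i(\cdot,\vv_{-i})$ for each bidder $i$.
\State Solve~\eqref{eq:layers} for these caps, and give bidder $i$ her entry in the resulting menu.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:power} makes one pointwise maximization per type of each bidder, and solves one single-bidder convex program per bidder. If $X$ is convex, the pointwise problem is a convex program as well.

\begin{theorem}\label{thm:power}
For power payments and every downward-closed $X$, Algorithm~\ref{alg:power} is IC and IR and earns at least $\OPT/\max_i\kappa_{d_i}\ge\OPT/2$.
\end{theorem}

\begin{proof}
For one bidder and any monotone $x$, summation by parts gives
\begin{equation}\label{eq:iron}
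\sum_kf_kw(t_k)x_k^{1/d}=\sum_k\overline W(u_k)\big(x_k^{1/d}-x_{k+1}^{1/d}\big)\ge\sum_kW_k\big(x_k^{1/d}-x_{k+1}^{1/d}\big)=\Psi(x).
\end{equation}
The algorithm's caps are monotone by Lemma~\ref{lem:pointwise}. If $\overline W(u_k)>W_k$, then $k<K$ and $w(t_k)=w(t_{k+1})$. These two reports give the same objective, so they receive the same cap. Thus~\eqref{eq:iron} is an equality for the algorithm's caps. By Lemma~\ref{lem:caps} and the lower bound in Theorem~\ref{thm:main}, the auction is IC and IR and earns at least
\[
\E\max_{\xx\in X}\sum_iw_i(v_i)x_i^{1/d_i}\ \ge\ \sum_i\E\,\Psi_i\big(x_i^*(\cdot,\vv_{-i})\big)\ \ge\ \frac{\OPT}{\max_i\kappa_{d_i}}.
\]
The first inequality is~\eqref{eq:iron} for $\xx^*$. The second is the upper bound in Theorem~\ref{thm:main}.
\end{proof}

The numbers $W_k$ can be read off a convex hull.

\begin{lemma}\label{lem:closed}
Let $d>1$. Take the greatest convex minorant of the points $(0,0)$ and $(u_j,1/t_j)$, $1\le j\le k$. If its edges have horizontal and vertical increments $(\Delta u,\Delta\theta)$, then
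\[
W_k=\Big(\sum_{\text{edges}}(\Delta u)^{d/(d-1)}(\Delta\theta)^{-1/(d-1)}\Big)^{(d-1)/d}.
\]
\end{lemma}

\begin{proof}
$W_k$ is the maximum of $\sum_{j\le k}f_jp_j$ over $p_1\ge\dots\ge p_k\ge p_{k+1}=0$, subject to $\sum_j(p_j^d-p_{j+1}^d)/t_j\le1$. Let $\theta_j\le1/t_j$ be the height of the minorant at $u_j$, with $\theta_0=0$. Replacing $1/t_j$ by $\theta_j$ relaxes the constraint to $\sum_j(\theta_j-\theta_{j-1})p_j^d\le1$. H\"older's inequality gives the stated value, attained with $p_j$ proportional to $(f_j/(\theta_j-\theta_{j-1}))^{1/(d-1)}$. These payments are nonincreasing, and they drop only at vertices of the minorant, where $\theta_j=1/t_j$. So they satisfy the original constraint.
\end{proof}

\begin{corollary}
For one divisible good and power payments with a common exponent $d>1$, the proportional caps
\[
x_i(\vv)=\frac{w_i(v_i)^{d/(d-1)}}{\sum_jw_j(v_j)^{d/(d-1)}}\qquad(\text{with }0/0=0)
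\]
yield an IC and IR auction with revenue at least $\OPT/\kappa_d$.
\end{corollary}

\begin{proof}
By H\"older's inequality these caps maximize $\sum_iw_i(v_i)x_i^{1/d}$. They are monotone and depend only on the weights, so the proof of Theorem~\ref{thm:power} applies.
\end{proof}

\begin{example}\label{ex:heuristics}
The heuristics of~\cite{GOS16} allocate in proportion to positive Myerson virtual values, or to values, and then apply the payment formula. Take one bidder and $q(p)=p^2$.

Suppose her value is $M$ with probability $1/M$, and $1$ otherwise. Myerson's virtual value of the low type is zero, so the first heuristic excludes her and earns $M^{-1/2}$, while $\OPT\ge1$. If instead her value is equally likely to be $1$ or $\epsilon$, the second heuristic gives both types the whole good and earns $\sqrt\epsilon$, while $\OPT\ge1/2$. \qed
\end{example}

\subsection{Arbitrary Convex Payments}

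In general $\varphi$ is not a product of a weight and a function of quantity, and ordinary ironing does not apply. We instead round the values, add to each type's virtual value a share of those of the lower types, and resample the reports. All three operations depend only on the bidder's own $F_i$, $q_i$, and $B_i$.

\begin{theorem}\label{thm:general}
Let $X$ be convex and downward closed, and let the convex functions $q_i$ and budgets $B_i$ be arbitrary. Apply the pointwise rule for the functions~\eqref{eq:xi} below to rounded and resampled values, and take the expected allocation as the cap rule. The resulting auction is IC and IR and earns at least $\OPT/59$.
\end{theorem}

Call a distribution \textbf{sparse} if $u_{k+1}\ge4u_k$ and $t_{k+1}\le t_k/4$ for $1\le k<K$. In a sparse distribution $f_k\ge\frac34u_k$, and $f_k$ increases with $k$.

\begin{lemma}\label{lem:sparse}
Let $X$ be convex. Each bidder's value can be rounded down so that the rounded distributions are sparse and their optimal revenue satisfies $\OPT'\ge\frac3{16}\OPT$. Any cap rule for the rounded instance, applied to rounded reports, earns at least as much in the original instance.
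\end{lemma}

\begin{proof}
Fix a bidder. Start with $k_1=1$ and $U_0=0$. Given $k_b$, put $T_b=t_{k_b}/4$ and $U_b=\Pr[v\ge T_b]$. Let $k_{b+1}$ be the least $k$ with $u_k>4U_b$. If there is none, set $k_{b+1}=K+1$ and stop. Round each value down to the nearest $T_b$, or to zero.

Whenever the process continues, $t_{k_{b+1}}<T_b$. So $T_{b+1}<T_b/4$ and $U_{b+1}>4U_b$, and the rounded distribution is sparse. Furthermore,
\begin{equation}\label{eq:block}
t_k\le4T_b\quad\text{and}\quad4U_{b-1}<u_k\le4U_b\qquad\text{for }k_b\le k<k_{b+1}.
\end{equation}

Let $R'$ be the revenue function of the rounded bidder. Given caps $x$, let $\bar x_b$ be the mean cap of the types that round to $T_b$. We claim that $R'(\bar x)\ge\frac3{16}R(x)$.

Take an optimal nonincreasing schedule $\tau$ for $x$. Let $I_k$ be the interval $\{\tau=k\}$, and put $\mu_k=\int_{I_k}a_k$, so that $x\ge\sum_k\mu_k\one_k$. Let $k_b\le k<k_{b+1}$. Given that $v$ rounds to $T_c$, the probability that $v\ge t_k$ is $1$ if $c<b$. If $c=b$, it is
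\[
\pi_k=\min\Big\{1,\frac{u_k-U_{b-1}}{U_b-U_{b-1}}\Big\}.
\]
Define a schedule $\tau'$ for the rounded bidder. It equals $b$ on the leftmost fraction $s_k=\min\{1,\pi_kT_b/t_k\}$ of $I_k$, for each $k$, and it is zero elsewhere. Since $q'$ is nondecreasing, $I_k$ contributes at most $s_kt_k\mu_k/T_b\le\pi_k\mu_k$ to each of the first $b$ loads, and nothing to the others. Hence $\tau'$ fits $\bar x$.

On $I_k$, revenue changes from $u_k|I_k|$ to $s_kU_b|I_k|$. If $t_k\ge T_b$, then $u_k\le U_b$, and~\eqref{eq:block} gives $\pi_k\ge\frac34u_k/U_b$ and $s_k\ge\pi_k/4$. If $t_k<T_b$, then $\pi_k=s_k=1$ and $U_b\ge u_k/4$. In both cases $s_kU_b\ge\frac3{16}u_k$, which proves the claim.

Now take the conditional expectation of $\xx^*(\vv)$ given the rounded profile. This is a cap rule, because $X$ is convex. By independence, concavity of $R_i'$, and the claim, its revenue~\eqref{eq:caprev} is at least $\frac3{16}\OPT$.

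For the last assertion, take a schedule for the rounded bidder, and replace each $b\ge1$ by the last index $k$ with $t_k\ge T_b$. Since $u_k=U_b$, revenue is unchanged. The load of each original type is at most that of its rounded type, and is zero if the type rounds to zero.
\end{proof}

For a sparse distribution, define
\begin{equation}\label{eq:xi}
\xi(t_k,z)=\sum_{j\ge k}\frac{D_j(z)}{u_j},\qquad\xi(0,z)=0,
\end{equation}
and let $\Xi(x)=\sum_kf_k\xi(t_k,x_k)$. By Corollary~\ref{cor:mono}, $\xi$ has increasing differences.

Next put $\beta_j=\frac34\cdot4^{-j}$ for $j\ge0$. Choose a joint distribution of $(v,\tilde v)$, with both marginals equal to the sparse distribution, such that $\tilde v=0$ exactly when $v=0$, and
\[
\Pr[v=t_m,\ \tilde v=t_k]\ge\beta_{m-k}f_k\qquad(k\le m).
\]
This is possible because the prescribed masses sum to at most $f_k$ for fixed $k$, and to at most $f_m$ for fixed $m$. The remaining mass can be coupled arbitrarily. To \textbf{resample} $v$ is to draw $\tilde v$ conditionally on $v$. Let $(Ax)_m$ be the expected cap of $\tilde v$ given $v=t_m$. Then
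\begin{equation}\label{eq:kernel}
(Ax)_m\ge\sum_{k\le m}\beta_{m-k}\frac{f_k}{f_m}x_k.
\end{equation}

\begin{lemma}\label{lem:resample}
For a sparse distribution and every monotone $x$, $\ \Psi(x)\le\Xi(x)\le\frac{148}{27}R(Ax)$.
\end{lemma}

\begin{proof}
We first show that, for $z,s\ge0$,
\begin{equation}\label{eq:incr}
0\le D_j(z+s)-D_j(z)\le u_j\,g(t_js).
\end{equation}
The left inequality is Corollary~\ref{cor:mono}. For the right one, take an optimal $\mu$ in~\eqref{eq:layers} for $P_j(z+s)$, and reduce $\mu_j$ by $\min\{s,\mu_j\}$. By subadditivity, revenue falls by at most $u_jg(t_js)$. If $\mu_j\ge s$, the result is feasible for $P_j(z)$, and~\eqref{eq:incr} follows because $P_{j-1}$ is nondecreasing. Otherwise the result is feasible for $P_{j-1}(z+s)$, and~\eqref{eq:incr} follows because $D_j(z)\ge0$.

Now put $\delta_k=x_k-x_{k+1}$. Telescoping each $D_j(x_k)$ and exchanging sums gives
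\[
\Xi(x)=\sum_{j,k}\frac{u_{\min\{j,k\}}}{u_j}\big[D_j(x_k)-D_j(x_{k+1})\big].
\]
The terms with $j\le k$ sum to $\Psi(x)$. Applying~\eqref{eq:incr} to the others, we obtain
\begin{equation}\label{eq:excess}
\Psi(x)\le\Xi(x)\le\Psi(x)+\sum_{\ell\ge1}E_\ell,\qquad E_\ell=\sum_{k\le K-\ell}u_k\,g(t_{k+\ell}\delta_k).
\end{equation}
Since $Ax\ge\frac34x$, Theorem~\ref{thm:main} and concavity give $\Psi(x)\le R(x)\le\frac43R(Ax)$.

To bound $E_\ell$, let $j=\lfloor\ell/3\rfloor$. Put $\mu_{k+j}=\beta_jf_k\delta_k/f_{k+j}$ for $1\le k\le K-j$, and set the other coordinates of $\mu$ to zero. We check that $\mu$ is feasible in~\eqref{eq:layers} for the caps $Ax$. In the sum $\sum_{k:\,k+j\ge m}\mu_{k+j}$, the terms with $k\ge m$ total at most $\beta_0x_m$. Each term with $m-j\le k<m$ is at most $\beta_{m-k}f_kx_k/f_m$. So by~\eqref{eq:kernel} the sum is at most $(Ax)_m$. Therefore
\begin{align*}
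R(Ax)&\ge\sum_{k\le K-\ell}f_{k+j}\,g(t_{k+j}\mu_{k+j})\\
&\ge\sum_{k\le K-\ell}\min\Big\{f_{k+j},\ \beta_jf_k\frac{t_{k+j}}{t_{k+\ell}}\Big\}\,g(t_{k+\ell}\delta_k)
\ \ge\ \tfrac34\min\{4^j,\beta_j4^{\ell-j}\}\,E_\ell ,
\end{align*}
where the last step uses sparsity. The final minimum is $\frac34\cdot4^j$ if $\ell=3j$, and $4^j$ otherwise. Its reciprocals over $\ell\ge1$ sum to $28/9$. Hence $\sum_\ell E_\ell\le\frac{112}{27}R(Ax)$. Substituting in~\eqref{eq:excess} gives the coefficient $\frac43+\frac{112}{27}=\frac{148}{27}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Work in the rounded instance of Lemma~\ref{lem:sparse}. Let $\xx(\cdot)$ be the pointwise rule for the $\xi_i$. It is monotone by Lemma~\ref{lem:pointwise}. Resample the bidders independently, and use the cap rule $\vv\mapsto\E[\xx(\tilde\vv)\mid\vv]$, which takes values in $X$ by convexity. Bidder $i$'s vector of caps is $\E[A_ix_i(\cdot,\tilde\vv_{-i})\mid\vv_{-i}]$, and $\tilde\vv$ has the same distribution as $\vv$. By concavity of $R_i$, revenue is at least
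\begin{align*}
\sum_i\E\,R_i\big(A_ix_i(\cdot,\tilde\vv_{-i})\big)
&\ge\frac{27}{148}\,\E\max_{\xx\in X}\sum_i\xi_i(v_i,x_i)\\
&\ge\frac{27}{148}\cdot\frac12\,\OPT'\ \ge\ \frac{81}{4736}\,\OPT\ \ge\ \frac{\OPT}{59}.
\end{align*}
The first inequality is Lemma~\ref{lem:resample}. The second evaluates the objective at an optimal monotone rule for the rounded instance, as in~\eqref{eq:chain}, and uses $\Xi\ge\Psi\ge R/2$. Lemma~\ref{lem:sparse} gives the third, and transfers the cap rule to the original instance.
\end{proof}

\begin{remark}
The expectation over $\tilde\vv$ can be avoided by randomizing. Draw $\tilde\vv$ once, and compute bidder $i$'s optimal menu for the caps $A_ix_i(\cdot,\tilde\vv_{-i})$. Charge her its payment. Give her $x_i(\tilde\vv)$, multiplied by the ratio of her menu allocation to her cap. This auction is always feasible, is IC and IR in expectation over its own coins, and satisfies the same revenue bound. It needs one pointwise maximization per type of each bidder.
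\end{remark}

\section{Tightness}

Fix power payments with exponent $d>1$, and put $\alpha=1/d$. We use the distribution with
\[
u_k=M^{k-K},\qquad t_k=u_k^{-d}\qquad(1\le k\le K),
\]
where $K$ and $M$ are large. Here $u_kt_k^\alpha=1$ and $f_k\ge(1-1/M)u_k$. By subadditivity, the objective in~\eqref{eq:layers} lies between $(1-1/M)\sum_j\mu_j^\alpha$ and $\sum_j\mu_j^\alpha$. So for monotone $x$,
\begin{equation}\label{eq:family}
P_k(z)\le k^{1-\alpha}z^\alpha,\qquad R(x)\ge(1-1/M)\sum_k(x_k-x_{k+1})^\alpha.
\end{equation}
Consider any candidate virtual value $\zeta(t_k,z)$, measurable in $z\in[0,1]$. Put
\[
S(x)=\sum_kf_k\zeta(t_k,x_k),\qquad h_k(z)=\frac{S(z\one_k)}{k^{1-\alpha}z^\alpha}\quad(0<z\le1).
\]

\begin{lemma}\label{lem:test}
Let $0<C<\kappa_d$. For all sufficiently large $K$ and $M$, the following holds for every $\zeta$ with $\zeta(\cdot,0)=0$ and every $s>0$. If all $h_k(z)$ lie in $[0,s]$, then $C\,S(x)<s\,R(x)$ for some monotone $x\in(0,1]^K$.
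\end{lemma}

\begin{proof}
Let $c_k=k^{1-d}$ for $k\le K$, and $c_{K+1}=0$. For $0<\eta\le1$, summation by parts gives
\[
\eta^{-\alpha}S(\eta c)=\sum_kk^{1-\alpha}\big[c_k^\alpha h_k(\eta c_k)-c_{k+1}^\alpha h_k(\eta c_{k+1})\big],
\]
where the last product is zero for $k=K$. Average over $\ln\eta$ uniform on $[-L,0]$. Since $h_k$ is bounded, the average of $h_k(\eta b)$ differs from that of $h_k(\eta)$ by $O(1/L)$, for each fixed $b\in(0,1]$. Letting $L\to\infty$, we get
\begin{align*}
\inf_\eta\ \eta^{-\alpha}S(\eta c)&\le s\sum_kk^{1-\alpha}(c_k^\alpha-c_{k+1}^\alpha)\\
&=s\sum_k\big(k^{1-\alpha}-(k-1)^{1-\alpha}\big)k^{\alpha-1}=s\big((1-\alpha)\ln K+O(1)\big).
\end{align*}
On the other hand, $c_k-c_{k+1}\ge(d-1)(k+1)^{-d}$. So~\eqref{eq:family} gives, for every $\eta$,
\[
\eta^{-\alpha}R(\eta c)\ge(1-1/M)\big((d-1)^\alpha\ln K-O(1)\big).
\]
The $O(1)$ terms depend only on $d$, and $(d-1)^\alpha/(1-\alpha)=\kappa_d$.
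\end{proof}

\begin{theorem}\label{thm:tight}
For power payments with $d>1$ and every $1\le C<\kappa_d$, there is a finitely supported distribution $F$ with the following two properties.
\begin{enumerate}
\item No measurable $\zeta$ satisfies $S(x)\le R(x)\le C\,S(x)$ for all monotone $x\in[0,1]^K$.
\item Let $\zeta$ be continuous and nondecreasing in $z$, with increasing differences, $\zeta(\cdot,0)=0$, and $\zeta\not\equiv0$. There is an instance with i.i.d.\ values from $F$ and a downward-closed, possibly nonconvex, set $X$ such that the following holds. Every IC and IR auction whose allocation is always dominated by a maximizer of $\sum_i\zeta(v_i,x_i)$ over $X$ earns less than $\OPT/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $C'$ with $C<C'<\kappa_d$. Take $K$ and $M$ large enough that Lemma~\ref{lem:test} holds for $C'$ and that $C(1+1/M)<C'$.

For the first claim, the inequalities force $S(0)=0$. So we may subtract $\zeta(t_k,0)$ from each $\zeta(t_k,\cdot)$ without changing $S$. They also force $0\le h_k\le1$, by~\eqref{eq:family}. Lemma~\ref{lem:test} with $s=1$ gives a contradiction.

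For the second claim, let $s=\sup_{k,z}h_k(z)\in(0,\infty]$. There are $k$, $z$, and a monotone $x\in(0,1]^K$ with
\[
h_k(z)>C'\,S(x)/R(x).
\]
This follows from Lemma~\ref{lem:test} if $s$ is finite, and any $x$ will do otherwise. Put $V=k^{1-\alpha}z^\alpha$ and $\rho=C'V/R(x)$. Then $\rho S(x)<S(z\one_k)$.

Form two groups of bidders, of sizes $N$ and $\lceil\rho N\rceil$. Associate the vector $z\one_k$ with the first and $x$ with the second. A group of size $m$ has $m$ positions. The size of its $r$th position is the $j$th coordinate of its vector, where $u_{j-1}<r/m\le u_j$. An allocation is feasible if it serves only one group and is dominated by some assignment of that group's positions to its members. Let $N\to\infty$.

By increasing differences, assigning positions in order of value maximizes a group's virtual surplus. By the law of large numbers, the two maxima, divided by $N$, converge in probability to $S(z\one_k)$ and $\rho S(x)$. So the second group is served with probability $o(1)$, and by IR it pays $o(N)$ in expectation.

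Each member of the first group faces a menu with allocations at most $z$. Her top $k$ types therefore contribute at most $P_k(z)\le V$ in expectation. If $k<K$, at most $u_kN$ members of lower types are served, and each pays at most $(t_{k+1}z)^\alpha=z^\alpha/(Mu_k)$. Total revenue is thus at most $(1+1/M+o(1))NV$.

For comparison, consider the cap rule that always assigns the second group's positions in order of value, breaking ties by index. Let $m=\lceil\rho N\rceil$ and fix $\epsilon>0$. Suppose that member $i\in[\epsilon m,(1-\epsilon)m]$ reports $t_j$. With probability $1-o(1)$, uniformly in $i$, her rank divided by $m$ is $u_{j-1}+f_ji/m+o(1)$, which lies in $(u_{j-1},u_j)$. So her vector of caps equals $x$ with probability $1-o(1)$. Since $\epsilon$ is arbitrary, Lemma~\ref{lem:caps} gives $\OPT\ge(1-o(1))\rho NR(x)=(1-o(1))C'NV$. The claim follows from $C(1+1/M)<C'$.
\end{proof}

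For general $q$, our virtual values need not be concave in the quantity. No concave substitute, and in particular no linear one, satisfies Theorem~\ref{thm:main} with any constant.

\begin{example}
Let $q(p)=p$ and $B=1$, with $u_k=M^{k-K}$ and $t_k=1/u_k$. Then~\eqref{eq:layers} gives $P_k(z)=\min\{z,u_k\}$. Suppose that $\zeta\ge0$ is concave in $z$ and that $S\le R\le CS$ on monotone vectors. Comparing the caps $u_k\one_k$ and $u_k\one_{k-1}$ gives $f_k\zeta(t_k,u_k)\ge u_k(1/C-1/M)$. By concavity, $f_k\zeta(t_k,u_1)\ge u_1(1/C-1/M)$. These $K$ terms sum to at most $P_K(u_1)=u_1$. Hence $1/C\le1/K+1/M$. \qed
\end{example}

\section{Conclusion and Future Work}

With convex perceived payments, the revenue available under monotone allocation caps is within a factor of two of an expected virtual surplus, and two is the best possible constant. For independent bidders, this is enough to design robust auctions pointwise. The loss is at most $\kappa_d$ for power payments under downward-closed constraints, and at most $59$ for arbitrary convex payments under convex downward-closed constraints.

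We have not optimized the constant $59$, and we do not know whether a factor of two is attainable for all convex payments. Our lower bound for auctions uses a nonconvex constraint, so the proportional rule may have a better guarantee for one divisible good. It would also be interesting to know whether any constant-factor analog of Theorem~\ref{thm:main} holds when the payment function is a second dimension of private information.

\end{document}
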